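\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\eqs}{\stackrel{\rm sgn}{=}}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\sgn}{sgn}

\title{The usual stochastic order in the distorted proportional odds model has no closed-form characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

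\begin{abstract}
Arab, Hadjikyriakou and Oliveira introduced the distorted odds-Marshall-Olkin model and the enlarged log-logistic family, together with explicit conditions on the parameters that imply the usual stochastic order. We show that these conditions cannot be completed to a characterisation in closed form, either for the latter family or for the former with any continuous baseline. Here a closed form is a finite formula built from semialgebraic operations, exponentials, logarithms, and trigonometric functions and their inverses. Every such formula is wrong on a set of parameters of positive measure. If the two exponents $\theta<\theta_1$ are fixed on the same side of 1, and the other parameters range over the positive reals, a closed-form characterisation exists if and only if $1$, $1/(\theta-1)$ and $1/(\theta_1-1)$ are linearly dependent over the rationals. The impossibility extends to first-order dominance in the Singh-Maddala and Dagum families. Finally, we consider conditions that, like the original ones, use the scale parameters only through $k$ comparisons. Their smallest possible error has measure of exact order $k^{-2}$, on any compact box of positive parameters whose interior contains two distinct ordered distributions that touch.
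\end{abstract}

\noindent\textbf{Keywords:} Stochastic order, Odds function, Log-logistic, Singh-Maddala distribution, Elementary function

\noindent\textbf{MSC Classification:} 60E15, 62E10, 12H05

\section{Introduction}
A result on stochastic ordering within a parametric family usually takes the form of a short list of inequalities between the parameters. Sometimes the list is both necessary and sufficient, as for the Lorenz order in the Singh-Maddala family \citep{wilfling1993}. More often a gap remains. For first-order dominance in the same family, for instance, \citet{klonner2000} gave necessary conditions and, separately, sufficient ones. General methods, such as those of \citet{arriaza2021} or \citet{derbazi2026}, reduce a comparison to a few checks under shape assumptions on a ratio of densities or of quantile densities. They do not tell us whether a remaining gap can be closed by a better formula.

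We answer this question for the distorted odds-Marshall-Olkin (d-oMO) model of \citet{arab2025}. This model has three parameters $(\alpha,\beta,\theta)$. It contains the proportional odds model of \citet{marshall1997}, its extension called the odds-Marshall-Olkin (oMO) model, and the proportional hazard rate (PHR) model. Systems with oMO components have since been compared in \citet{arab2026}. Comparisons within the d-oMO model reduce to comparisons within an enlarged log-logistic (ELL) family, and Theorem~5.3 and Corollary~5.5 of \citet{arab2025} give sufficient conditions for the usual stochastic order in both. Those conditions say nothing on the open set
\begin{equation}
\label{eq:R}
\cR=\left\{(\alpha,\theta,\alpha_1,\theta_1)\in(0,\infty)^4:\ \theta<\theta_1,\ \ \alpha(\theta_1-1)<\alpha_1(\theta-1)\right\}.
\end{equation}

For positive parameters outside $\cR$, a routine adjustment makes the known conditions necessary and sufficient. Our main result is that they cannot be completed over any open part of $\cR$: every condition written with finitely many elementary functions and case distinctions gives the wrong answer on a set of positive measure there (Corollary~\ref{cor:main}). For fixed exponents $\theta,\theta_1$ and positive remaining parameters, we determine exactly when a closed form exists, and the answer is arithmetic (Theorem~\ref{thm:main}). The obstruction already appears when an oMO distribution is compared with a PHR distribution with irrational exponent larger than 1. This shows that the gap for the Singh-Maddala family cannot be closed by an elementary formula either (Corollary~\ref{cor:SM}). We then ask how well one can do with $k$ inequalities of the kind used in \citet{arab2025}. On compact boxes around a pair of touching distributions, the best error is of order $k^{-2}$ (Theorem~\ref{thm:rate}). All our results concern the usual stochastic order only.

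The main tool is the transcendence theorem of \citet{ax1971}. We apply it along a tower of exponentials and logarithms, in the way that \citet{lin1983} and \citet{chow1999}, the latter with D.~Richardson, apply Schanuel's conjecture to closed-form numbers. As we deal with functions, no conjecture is needed. We do have to exclude implicit elementary equations for the boundary of the order, as well as explicit ones. That quantifiers cannot always be eliminated from statements involving exponentials is classical \citep{vddries1984}. The equations for our boundary are an instance of the Horn-Kapranov parametrisation of discriminants, extended to real exponents by \citet{rojas2016}, who observe that such discriminants need not be semialgebraic. We know of no earlier proof that the usual stochastic order in a standard parametric family has no closed-form characterisation.

Section~\ref{sec:prelim} fixes the definitions and states the results we borrow. In Section~\ref{sec:region} we describe the boundary of the order over $\cR$. Section~\ref{sec:closed} proves the results on closed forms, and Section~\ref{sec:rate} the approximation rate.

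\section{Preliminaries and basic definitions}
\label{sec:prelim}
The odds function of a distribution function $F$ is $\Lambda_F=F/(1-F)$. We write $F_1\leqst F_2$ when $F_1\geq F_2$ everywhere (see \citealp{shaked2007}), and $\eqs$ for equality of signs.

\begin{definition}[\citealp{arab2025}]
For $\alpha\geq0$ and $\beta,\theta>0$, let
$$
Q_{\alpha,\beta,\theta}(x)=\beta\left((\alpha+x)^\theta-\alpha^\theta\right),\qquad x\geq0.
$$
The d-oMO distribution $G_{\alpha,\beta,\theta}$ with baseline $F$ has odds function $Q_{\alpha,\beta,\theta}\circ\Lambda_F$. The ELL distribution $K_{\alpha,\beta,\theta}$ has quantile function $u\mapsto Q_{\alpha,\beta,\theta}\left(\frac{u}{1-u}\right)$.
\end{definition}

The oMO model is the case $\alpha=0$, and the PHR model is the case $\alpha=\beta=1$. We abbreviate $Q=Q_{\alpha,\beta,\theta}$ and $Q_1=Q_{\alpha_1,\beta_1,\theta_1}$. Throughout, the baseline is continuous, so $\Lambda_F$ takes every positive value and
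\begin{equation}
\label{eq:order}
K_{\alpha,\beta,\theta}\leqst K_{\alpha_1,\beta_1,\theta_1}
\quad\Leftrightarrow\quad
G_{\alpha_1,\beta_1,\theta_1}\leqst G_{\alpha,\beta,\theta}
\quad\Leftrightarrow\quad
Q\leq Q_1\ \text{on }[0,\infty).
\end{equation}
A vector of six parameters is \emph{ordered} if (\ref{eq:order}) holds. Its \emph{shapes} are $(\alpha,\theta,\alpha_1,\theta_1)$, and its \emph{scales} are $\beta,\beta_1$. A condition \emph{errs} at a vector if it holds there and the vector is not ordered, or if it fails there and the vector is ordered.

Recall that a set is semialgebraic if it is described by a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is.

\begin{definition}
\label{def:closed}
The \emph{closed-form functions} on $\R^d$ form the smallest class that contains the coordinates and satisfies the following:
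\begin{enumerate}
\item if $f_1,\ldots,f_p$ are in the class and $\Phi:\R^p\to\R$ is semialgebraic, then so is $\Phi(f_1,\ldots,f_p)$;
\item if $f$ is in the class, then so are $\exp f$, $\log f$, $\sin f$ and $\arctan f$, where $\log t=0$ for $t\leq0$.
\end{enumerate}
A \emph{closed-form condition} is an inequality $f>0$, where $f$ is a closed-form function.
\end{definition}

As $\Phi$ need not be continuous, this allows arbitrary real constants, quotients, real powers, maxima, definitions by cases, and real roots of polynomials of any fixed degree. Finite Boolean combinations of equalities and inequalities between closed-form functions are closed-form conditions. Closed-form functions are Borel, and the class is stable under fixing variables and under substitution.

We shall use the following standard consequence of cell decomposition (see Chapters~2 and~9 of \citealp{bcr1998}).

\begin{proposition}
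\label{prop:cells}
Let $\Phi:\R^p\to\R$ be semialgebraic. Then $\R^p$ has a finite partition into semialgebraic analytic submanifolds, called cells, with the following property. On each cell $\Phi$ is analytic, and there is a polynomial $P$ such that $P(t,\cdot)\not\equiv0$ and $P(t,\Phi(t))=0$ for every $t$ in the cell.
\end{proposition}

Analytic functions of real variables are allowed to take complex values. Functions are \emph{linearly independent modulo constants} if no nontrivial linear combination of them is constant. We write $\td$ for transcendence degree over $\C$.

\begin{theorem}[{\citealp[Theorem~3]{ax1971}}]
\label{thm:ax}
Let $g_1,\ldots,g_n$ be analytic on an open interval and $\Q$-linearly independent modulo constants. Then $\td\C(g_1,e^{g_1},\ldots,g_n,e^{g_n})\geq n+1$.
\end{theorem}

Call a set \emph{definable} if it is described by a first-order formula over $\R$ using $+$, $\times$, $<$, $\exp$ and real constants.

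\begin{theorem}[\citealp{wilkie1996}]
\label{thm:wilkie}
Every definable subset of $\R$ is a finite union of points and intervals.
\end{theorem}

The last result is needed only in Section~\ref{sec:rate}.

\begin{theorem}[\citealp{hormander1973}]
\label{thm:horm}
Let $\chi$ be smooth with compact support in $\R^2$. Let $\tau$ be real and smooth near this support, with $\partial^2\tau/\partial u\,\partial v\neq0$ on it. Then, for real $\nu\neq0$,
$$
\left|\iint e^{i\nu\tau(u,v)}\chi(u,v)f(u)g(v)\,du\,dv\right|\leq C|\nu|^{-1/2}\|f\|_2\|g\|_2 .
$$
The constant $C$ depends only on the support, on bounds for finitely many derivatives of $\tau$ and $\chi$, and on a lower bound for $|\partial^2\tau/\partial u\,\partial v|$.
\end{theorem}

\section{The boundary of the usual stochastic order}
\label{sec:region}
We first separate the easy cases from the region $\cR$. The argument is the familiar one for a unimodal ratio of quantile densities (compare \citealp{arriaza2021}). Part~3 below is condition (ST1) of \citet{arab2025}, with equality allowed in the comparison of scales. Part~2 is a relaxed form of their condition (ST2).

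\begin{proposition}
\label{prop:region}
Assume that all six parameters are positive.
\begin{enumerate}
\item If $\theta>\theta_1$, the vector is not ordered.
\item If $\theta=\theta_1$, it is ordered if and only if $\beta\leq\beta_1$ and $\beta\alpha^{\theta-1}\leq\beta_1\alpha_1^{\theta-1}$.
\item If $\theta<\theta_1$ and the shapes are not in $\cR$, it is ordered if and only if $\beta\theta\alpha^{\theta-1}\leq\beta_1\theta_1\alpha_1^{\theta_1-1}$.
\item For shapes in $\cR$, the function $\log(Q_{\alpha,1,\theta}/Q_{\alpha_1,1,\theta_1})$ has a unique critical point $\xi>0$, which is a nondegenerate global maximum. Both $\xi$ and the maximal value $\tau$ are analytic on $\cR$, and the vector is ordered if and only if $\log(\beta_1/\beta)\geq\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $r=Q_1'/Q'$. Then
$$
r'(x)\eqs(\theta_1-\theta)x+\alpha(\theta_1-1)-\alpha_1(\theta-1).
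$$
The ratio $Q_1/Q$ tends to $r(0)$ at the origin and is asymptotic to $(\beta_1/\beta)x^{\theta_1-\theta}$ at infinity. This proves part~1 and the necessity in parts~2 and~3. In part~2, $r$ is monotone with limit $\beta_1/\beta$, and in part~3 it is increasing. So the stated conditions give $r\geq1$, hence $Q\leq Q_1$.

On $\cR$ we have $r'<0$ on $(0,x^*)$ and $r'>0$ on $(x^*,\infty)$, where
\begin{equation}
\label{eq:xstar}
x^*=\frac{\alpha_1(\theta-1)-\alpha(\theta_1-1)}{\theta_1-\theta}>0.
\end{equation}
The function $N=rQ-Q_1$ satisfies $N(0)=0$, $N'=r'Q$ and $(Q_1/Q)'=Q'N/Q^2$. Thus $N<0$ on $(0,x^*]$ and $N'>0$ afterwards. As $Q_1/Q\to\infty$, $N$ has exactly one positive zero $\xi$, and this zero is simple. Analyticity follows from the implicit function theorem.
\end{proof}

We call a vector \emph{touching} if its shapes are in $\cR$ and $\log(\beta_1/\beta)=\tau$. By the proof above, these are exactly the ordered vectors of positive parameters for which $Q$ and $Q_1$ are distinct but meet at a positive point. Note also that, on $\cR$, the numbers $\theta-1$, $\theta_1-1$ and $\alpha_1-\alpha$ are nonzero and have the same sign.

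To locate $\xi$, write
$$
\frac{xQ'(x)}{Q(x)}=\eta_\theta\left(\log\left(1+\frac x\alpha\right)\right),
\qquad\text{where}\quad
\eta_\theta(l)=\theta\,\frac{1-e^{-l}}{1-e^{-\theta l}},\quad l>0.
$$
Since $s/(e^s-1)$ is strictly decreasing,
\begin{equation}
\label{eq:eta}
(\log\eta_\theta)'(l)=\frac1{e^l-1}-\frac\theta{e^{\theta l}-1}\eqs\theta-1.
\end{equation}
Hence, for $\theta\neq1$, $\eta_\theta$ is an analytic diffeomorphism from $(0,\infty)$ onto the open interval between $\eta_\theta(0+)=1$ and $\eta_\theta(\infty)=\theta$. The point $\xi$ is determined by
\begin{equation}
\label{eq:contact}
\eta_\theta(l)=\eta_{\theta_1}(l_1),\qquad l=\log\left(1+\frac\xi\alpha\right),\quad l_1=\log\left(1+\frac\xi{\alpha_1}\right).
\end{equation}

\begin{lemma}
\label{lem:indep}
Fix $\alpha$ and irrational $\theta,\theta_1$. Let $J$ be a nonempty open interval such that $(\alpha,\theta,\alpha_1,\theta_1)\in\cR$ for $\alpha_1\in J$. Then $l$, $l_1$ and $\log\alpha_1$, as functions of $\alpha_1\in J$, are $\R$-linearly independent modulo constants.
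\end{lemma}
\begin{proof}
We have $\alpha_1=\alpha(e^l-1)/(e^{l_1}-1)$. By (\ref{eq:contact}), each of $l$ and $l_1$ determines the other, so neither is constant on $J$. Moreover,
$$
\log\alpha_1=\log\alpha+l-l_1+h,\qquad\text{where}\quad h=\log\frac{1-e^{-l}}{1-e^{-l_1}}.
$$
It is therefore enough to exclude a nontrivial relation $c_1l+c_2l_1+c_3h=c_0$. This problem is symmetric in $(l,\theta)$ and $(l_1,\theta_1)$, so we may assume that $\theta$ lies strictly between $1$ and $\theta_1$.

Then $l_1=\eta_{\theta_1}^{-1}(\eta_\theta(l))$ is analytic and strictly increasing for all $l>0$, with a finite limit $l^*>0$. By analytic continuation, the relation holds for all $l>0$. As $l\to\infty$, both $l_1$ and $h$ stay bounded, so $c_1=0$. If $c_3\neq0$, the relation and (\ref{eq:contact}) give
$$
e^{-l}=1-(1-e^{-l_1})e^{(c_0-c_2l_1)/c_3},
\qquad
e^{-\theta l}=1-\frac{\theta(1-e^{-l})}{\eta_{\theta_1}(l_1)}.
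$$
So $e^{-l}$ and $e^{-\theta l}$ extend to analytic functions of $l_1$ near $l^*$. Both vanish at $l^*$, to finite orders whose ratio is $\theta$. This is impossible, as $\theta$ is irrational. Hence $c_3=0$, and then $c_2=0$.
\end{proof}

\section{Closed-form characterisations}
\label{sec:closed}

\subsection{Curves that no closed-form condition can detect}
Let $S$ be the graph of a positive analytic function $\sigma$ on an open interval $J\subset(0,\infty)$. A \emph{window} is a subset of $(0,\infty)^2$ of the form
$$
\{(u,v):\ u\in J',\ |v-\sigma(u)|<\delta\},
$$
where $J'\subset J$ is a nonempty open interval and $\delta>0$. For $f$ analytic on a window, let $\widehat f(u)=f(u,\sigma(u))$ be its restriction to $S$. The analytic functions on a window, or on an interval, form an integral domain, and we work in its field of fractions. Passing to a smaller window does not change any linear or algebraic relation.

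A \emph{tower} is a sequence $y_1,\ldots,y_n$ of analytic functions on a window, starting with $y_1=\log u$ and $y_2=\log v$, such that for each $j>2$ either $y_j$ or $e^{y_j}$ is algebraic over $E_{j-1}$. Here
$$
E_j=\C(y_1,e^{y_1},\ldots,y_j,e^{y_j}),
\qquad
\widehat E_j=\C(\widehat y_1,e^{\widehat y_1},\ldots,\widehat y_j,e^{\widehat y_j}).
$$
Each step after the second adds at most one to the transcendence degree, so
\begin{equation}
\label{eq:td}
\td\widehat E_n\leq\td E_n\leq n+2.
\end{equation}

\begin{lemma}
\label{lem:key}
Assume there are a tower $y_1,\ldots,y_m$ and analytic functions $z_1,z_2,z_3,\xi,\zeta$ on $J$ such that:
\begin{description}
\item[(A1)] $\widehat y_1,\ldots,\widehat y_m,z_1,z_2,z_3$ are $\Q$-linearly independent modulo constants;
\item[(A2)] for every nontrivial integer combination $w$ of $z_1,z_2,z_3$, both $w$ and $e^w$ are obtained by substituting $(\xi,\zeta)$ into nonconstant rational functions with coefficients in $\widehat E_m$.
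\end{description}
Then every closed-form function of $(u,v)$ has constant sign (possibly zero) on some window.
\end{lemma}
\begin{proof}
Call a tower $y_1,\ldots,y_n$ extending $y_1,\ldots,y_m$ \emph{free} if (A1) holds with $n$ in place of $m$. Let $A_n$ be the ring of analytic functions on the current window that are algebraic over $E_n$.

\emph{Step 1: restriction to $S$ is injective on $A_n$.}
For a free tower, Theorem~\ref{thm:ax} and (A2) give $\td\widehat E_n(\xi,\zeta)\geq n+4$. So equality holds throughout (\ref{eq:td}), and $\xi,\zeta$ are algebraically independent over $\widehat E_n$. By (A2) again,
\begin{equation}
\label{eq:trans}
w\text{ and }e^w\text{ are transcendental over }\widehat E_n\text{ for every nontrivial combination }w.
\end{equation}
Among the generators of $E_n$, choose $t=(t_1,\ldots,t_{n+2})$ whose restrictions are algebraically independent. Then $t$ is a transcendence basis of $E_n$. A nonzero $f\in A_n$ satisfies an equation $\sum_jP_j(t)f^j=0$, with complex polynomials $P_j$ and $P_0\neq0$. Restricting this equation to $S$, where $P_0(\widehat t\,)\neq0$, shows that
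\begin{equation}
\label{eq:inj}
f\in A_n,\ f\neq0\quad\Rightarrow\quad\widehat f\neq0\ \text{ and }\ \widehat f\text{ is algebraic over }\widehat E_n.
\end{equation}
In particular, every real-valued element of $A_n$ has constant sign on some smaller window.

\emph{Step 2: adjoining an exponential or a logarithm.}
Let the tower be free, and let $y$ be analytic with $y\in A_n$ or $e^y\in A_n$. We claim that either $y_1,\ldots,y_n,y$ is a free tower, or both $y$ and $e^y$ are already in $A_n$.

If the longer tower is not free, then $N\widehat y=\sum_jN_j\widehat y_j+w+c$, with integers $N\geq1$ and $N_j$, an integer combination $w$ of $z_1,z_2,z_3$, and a constant $c$. Put $g=Ny-\sum_jN_jy_j-c$. Then $\widehat g=w$, and $g\in A_n$ or $e^g\in A_n$. By (\ref{eq:inj}), $w$ or $e^w$ is algebraic over $\widehat E_n$, so $w=0$ by (\ref{eq:trans}). Now $g$ or $e^g-1$ is an element of $A_n$ that vanishes on $S$, so it vanishes identically. In both cases $g=0$, since the window is connected and $\widehat g=0$. Hence $y$ and $(e^y)^N$ belong to $E_n$, which proves the claim.

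\emph{Step 3: induction on the formula.}
A closed-form function is built in finitely many steps. We show that, after shrinking the window and extending the free tower, all the functions built so far lie in $A_n$. This holds for $u=e^{y_1}$ and $v=e^{y_2}$.

Let $f_1,\ldots,f_p\in A_n$ be real-valued and let $\Phi$ be semialgebraic. The cells of Proposition~\ref{prop:cells} are described by the signs of finitely many polynomials. By Step~1, these polynomials evaluated at $(f_1,\ldots,f_p)$ have constant signs on a smaller window. So $(f_1,\ldots,f_p)$ maps that window into a single cell. There $\Phi(f_1,\ldots,f_p)$ is analytic and algebraic over $\R(f_1,\ldots,f_p)$, hence it lies in $A_n$.

For real-valued $f\in A_n$, the functions $\exp f$, $\sin f$ and $\arctan f$ are handled by Step~2, with $y=f$, $y=if$ and $y=2i\arctan f$, respectively. In the last case $e^y=(1+if)/(1-if)$. For $\log f$, first make the sign of $f$ constant. Then either $\log f=0$, or Step~2 applies with $y=\log f$.

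Thus the given function lies in some $A_n$, and Step~1 concludes the proof.
\end{proof}

\subsection{The ELL family and the d-oMO model}
For fixed exponents and positive parameters, Proposition~\ref{prop:region} gives a closed-form characterisation unless $\theta<\theta_1$ lie on the same side of 1. The next result settles that remaining case.

\begin{theorem}
\label{thm:main}
Fix $0<\theta<\theta_1$ with $(\theta-1)(\theta_1-1)>0$, and put $\mu=\frac1{\theta-1}$, $\mu_1=\frac1{\theta_1-1}$.
\begin{enumerate}
\item Assume that $1,\mu,\mu_1$ are linearly independent over $\Q$. Fix $\alpha,\beta>0$ and a nonempty open interval $J$ such that $(\alpha,\theta,\alpha_1,\theta_1)\in\cR$ for $\alpha_1\in J$. Then every closed-form condition on $(\alpha_1,\beta_1)$ errs on a nonempty open subset of $J\times(0,\infty)$.
\item Assume that $1,\mu,\mu_1$ are linearly dependent over $\Q$. Then some closed-form condition on $(\alpha,\beta,\alpha_1,\beta_1)\in(0,\infty)^4$ is necessary and sufficient for (\ref{eq:order}).
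\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we write $\Delta=\beta_1\alpha_1^{\theta_1}-\beta\alpha^\theta$.

\emph{Part 1.} Take $(u,v)=(\alpha_1,\beta_1)$, and let $S$ be the curve $\beta_1=\beta e^\tau$ over $J$. The order holds above $S$ and fails below it. A condition that is constant on a window therefore errs on an open half of that window. So it is enough to verify the assumptions of Lemma~\ref{lem:key}.

Let $\xi$ be the point given by Proposition~\ref{prop:region}. On $S$ we have $Q(\xi)=Q_1(\xi)$ and $Q'(\xi)=Q_1'(\xi)$. Denote the logarithm of this common slope by $\zeta$, so that
\begin{equation}
\label{eq:slope}
e^\zeta=\beta\theta(\alpha+\xi)^{\theta-1}=\beta_1\theta_1(\alpha_1+\xi)^{\theta_1-1}.
\end{equation}
We choose
$$
(y_1,y_2,y_3,y_4)=(\log\alpha_1,\ \log\beta_1,\ \theta_1\log\alpha_1,\ \mu_1\log\beta_1),
\qquad
(z_1,z_2,z_3)=(-\zeta,\ \mu\zeta,\ \mu_1\zeta).
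$$
By (\ref{eq:slope}), modulo constants on $S$,
$$
\zeta=(\theta-1)l,\qquad\log\beta_1=\zeta-(\theta_1-1)(\log\alpha_1+l_1).
$$
Our assumption makes $\theta$, $\theta_1$ and $\mu_1$ irrational. So Lemma~\ref{lem:indep} shows that $\log\alpha_1$, $\log\beta_1$ and $\zeta$ are $\R$-linearly independent modulo constants on $S$. Each of the families $\{1,\theta_1\}$, $\{1,\mu_1\}$ and $\{-1,\mu,\mu_1\}$ is linearly independent over $\Q$, and (A1) follows. In particular, $\widehat y_2+\widehat y_3$ is not constant, so $\widehat\Delta$ is a nonzero element of $\widehat E_4$.

Put $L(x)=\frac{\alpha_1+x}{\theta_1}-\frac{\alpha+x}\theta$. By (\ref{eq:slope}), the equality $Q(\xi)=Q_1(\xi)$ reads $e^\zeta L(\xi)=\widehat\Delta$. Hence, on $S$,
$$
e^{z_1}=\frac{L(\xi)}{\widehat\Delta},\qquad
e^{z_2}=(\beta\theta)^\mu(\alpha+\xi),\qquad
e^{z_3}=(\beta_1\theta_1)^{\mu_1}(\alpha_1+\xi).
$$
The right-hand sides are polynomials in $\xi$ over $\widehat E_4$. They have degree one because $\theta\neq\theta_1$, and their three roots are distinct because $\alpha\neq\alpha_1$. So, for a nontrivial integer combination $w$, $e^w$ is a nonconstant rational function of $\xi$. Also, $w$ is a nonzero real multiple of $\zeta$. This proves (A2).

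\emph{Part 2.} By Proposition~\ref{prop:region}, only shapes in $\cR$ need attention. Let $r=Q_1'/Q'$, and let $x^*$ be as in (\ref{eq:xstar}). The inequality $r(x^*)\geq1$ is a closed-form condition and implies the order. So assume $r(x^*)<1$. On $[0,x^*]$ the derivative of $Q_1-Q$ can change sign only from positive to negative, so the minimum over this interval is at an endpoint. The vector is thus ordered if and only if $Q_1-Q\geq0$ on $[x^*,\infty)$.

Put $\epsilon=\sgn(\theta-1)$, $d=|\alpha_1-\alpha|$, $B=\beta d^\theta$ and $B_1=\beta_1d^{\theta_1}$. In the variable $\rho=(\alpha+x)/d$,
$$
Q_1(x)-Q(x)=B_1(\rho+\epsilon)^{\theta_1}-B\rho^\theta-\Delta,
$$
and $x^*$ corresponds to the constant $\rho^*=|\theta-1|/(\theta_1-\theta)$. The condition $r(x^*)<1$ says that $B_1/B$ is smaller than a constant, and defines an open cone $\Pi\subset(0,\infty)^2$. On $\Pi$, let
$$
M(B,B_1)=\min_{\rho\geq\rho^*}\left(B_1(\rho+\epsilon)^{\theta_1}-B\rho^\theta\right).
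$$
The minimum is attained at the unique critical point $\omega>\rho^*$. The function $M$ is continuous, definable and homogeneous of degree one, and the vector is ordered if and only if $M(B,B_1)\geq\Delta$. Dividing by $|\Delta|$ when $\Delta\neq0$, it remains to describe the three sets $\{M\geq\delta\}\subset\Pi$, $\delta\in\{-1,0,1\}$, in closed form.

For $\delta=0$, membership depends only on $B_1/B$, and Theorem~\ref{thm:wilkie} gives such a description. Let $\delta=\pm1$. Choose integers with $n_0=n_1\mu+n_2\mu_1$ and $(n_1,n_2)\neq(0,0)$. On $(0,\infty)^2$ we use the coordinates
$$
s=(\theta B)^{n_1\mu}(\theta_1B_1)^{n_2\mu_1},
\qquad
t=\begin{cases}B&\text{if }n_2\neq0,\\ B_1&\text{if }n_2=0.\end{cases}
$$
At a point of $\Pi$ where $M=\delta$, we have
\begin{equation}
\label{eq:omega}
\theta B\omega^{\theta-1}=\theta_1B_1(\omega+\epsilon)^{\theta_1-1}=\frac\delta{\ell(\omega)},
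\qquad\text{where}\quad\ell(\omega)=\frac{\omega+\epsilon}{\theta_1}-\frac\omega\theta,
\end{equation}
and therefore
$$
s=\left(\frac\delta{\ell(\omega)}\right)^{n_0}\omega^{-n_1}(\omega+\epsilon)^{-n_2}.
$$
The three linear factors have distinct roots, so this is a nonconstant rational function of $\omega$. Hence $\omega$ is one of finitely many semialgebraic functions of $s$. By (\ref{eq:omega}), $t$ is then one of finitely many functions $t_1(s),\ldots,t_p(s)$, which are both closed-form and definable.

Fix $s$ and a vector of signs for $t-t_1(s),\ldots,t-t_p(s)$. The corresponding points of $\Pi$ form an interval in $t$. This interval is a single point or contains no solution of $M=\delta$. By continuity, the truth of $M\geq\delta$ depends only on $s$ and on the sign vector. For each sign vector, the set of $s$ for which it occurs together with $M\geq\delta$ is definable, hence a finite union of points and intervals. Listing these sets gives the required condition.
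\end{proof}

\begin{example}
For $(\theta,\theta_1)=(\sqrt2,2\sqrt2)$, both $\mu$ and $\mu_1$ lie in $\Q(\sqrt2)$, so a closed-form characterisation exists. The same is true whenever one exponent is rational. For $(\theta,\theta_1)=(\sqrt2,\sqrt3)$ we have $\mu=1+\sqrt2$ and $\mu_1=(1+\sqrt3)/2$. So no closed-form condition describes the pairs $(\alpha_1,\beta_1)$ for which $K_{1,1,\sqrt2}\leqst K_{\alpha_1,\beta_1,\sqrt3}$.
\end{example}

The formulas available for special exponents cannot be assembled into a single one, even locally and even if null sets are ignored.

\begin{corollary}
\label{cor:main}
Let $O$ be a nonempty open subset of $\cR$. Every closed-form condition on the six parameters errs on a set of positive Lebesgue measure of vectors with shapes in $O$. In particular, every closed-form sufficient condition for (\ref{eq:order}) misses a set of ordered vectors of positive measure.
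\end{corollary}
\begin{proof}
We may assume that $O$ is a box. The pairs $(\theta,\theta_1)$ for which $1,\mu,\mu_1$ are linearly dependent over $\Q$ lie on countably many curves, and form a null set. So, for almost every admissible $(\alpha,\beta,\theta,\theta_1)$, the section of the error set has positive area, by Theorem~\ref{thm:main}. The error set is Borel, and Fubini's theorem applies.
\end{proof}

\begin{remark}
In part~1 of Theorem~\ref{thm:main}, the formula and its constants may depend in an arbitrary way on $\alpha,\beta,\theta,\theta_1$. On the other hand, the result concerns Definition~\ref{def:closed}, and does not cover non-elementary special functions of $(\alpha_1,\beta_1)$. Nor does it hinder a numerical comparison, which only requires solving (\ref{eq:contact}).
\end{remark}

\subsection{Comparing the oMO and PHR models}
We have so far left out $\alpha=0$. This case includes the comparison between the two models that the d-oMO construction brings together. By (\ref{eq:order}), the PHR distribution $G_{1,1,\gamma}$ is smaller than the oMO distribution $G_{0,\beta,\theta}$ if and only if
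\begin{equation}
\label{eq:phr}
\beta x^\theta\leq(1+x)^\gamma-1\qquad\text{for every }x\geq0.
\end{equation}

\begin{theorem}
\label{thm:phr}
Let $\gamma>1$ be irrational. Every closed-form condition on $(\theta,\beta)$ disagrees with (\ref{eq:phr}) on a nonempty open subset of $(1,\gamma)\times(0,\infty)$.
\end{theorem}
\begin{proof}
For $\theta\in(1,\gamma)$, it follows from (\ref{eq:eta}) that $((1+x)^\gamma-1)/x^\theta$ is minimal at the unique solution $\xi$ of $\eta_\gamma(\log(1+\xi))=\theta$. The map $\theta\mapsto\xi$ is an analytic diffeomorphism onto $(0,\infty)$. If $\sigma(\theta)$ is the minimal value, then (\ref{eq:phr}) means $\beta\leq\sigma(\theta)$. Put $\zeta=\log(1+\xi)$. On the graph $S$ of $\sigma$, the two sides of (\ref{eq:phr}) have equal values and equal slopes at $\xi$, which gives
\begin{equation}
\label{eq:phrcontact}
e^{\gamma\zeta}=\frac{\theta(1+\xi)}{\theta+(\theta-\gamma)\xi},
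\qquad
\log\beta=\log\frac\gamma\theta+(\gamma-1)\zeta-(\theta-1)\log\xi.
\end{equation}
We apply Lemma~\ref{lem:key} with $(y_1,y_2)=(\log\theta,\log\beta)$ and $(z_1,z_2,z_3)=(\zeta,\gamma\zeta,\log\xi)$.

As $\gamma$ is irrational, (A1) follows if $\log\xi$, $\log\beta$, $\zeta$ and $\log\theta$ are $\R$-linearly independent modulo constants on $S$. Consider a relation between them, as functions of $\xi$. Both $\zeta$ and $\theta=1+\frac{\gamma-1}2\xi+O(\xi^2)$ are analytic at $\xi=0$. By (\ref{eq:phrcontact}), $\log\beta$ is bounded near $0$ and has an unbounded derivative there. So the coefficient of $\log\xi$ vanishes, and then so does that of $\log\beta$. As $\xi\to\infty$, $\zeta$ is unbounded while $\log\theta$ is bounded and nonconstant. So the other two coefficients also vanish.

For (A2), let $w=n_1z_1+n_2z_2+n_3z_3$ be a nontrivial integer combination. By (\ref{eq:phrcontact}), $w$ is an affine function of $\zeta$ over $\widehat E_2$, with slope $n_1+n_2\gamma+n_3(\gamma-1)/(\theta-1)$. This slope is a nonzero element of $\widehat E_2$, because $\theta$ is a variable and $\gamma$ is irrational. Finally,
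$$
e^w=\theta^{n_2}(1+\xi)^{n_1+n_2}\,\xi^{n_3}\left(\theta+(\theta-\gamma)\xi\right)^{-n_2}
$$
is a nonconstant rational function of $\xi$, as its three linear factors have distinct roots.
\end{proof}

The same inequality governs two classical models for incomes. The Singh-Maddala, or Burr~XII, distribution has survival function $(1+(x/b)^a)^{-c}$ for $x\geq0$, where $a,b,c>0$. The Dagum distributions are those of the reciprocals of Singh-Maddala variables \citep{kleiber1996}.

\begin{corollary}
\label{cor:SM}
In the Singh-Maddala family, and in the Dagum family, every closed-form condition on the six parameters of two distributions disagrees with the usual stochastic order on a set of positive Lebesgue measure.
\end{corollary}
\begin{proof}
Take $(x/b_1)^{a_1}$ as a new variable. The Singh-Maddala distribution with parameters $(a_1,b_1,c_1)$ is then seen to be smaller than that with parameters $(a_2,b_2,c_2)$ if and only if (\ref{eq:phr}) holds with
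$$
\gamma=c_1/c_2,\qquad\theta=a_2/a_1,\qquad\beta=(b_1/b_2)^{a_2}.
$$
Fix $a_1,b_1,c_1,c_2$ with $\gamma>1$ irrational. The map $(\theta,\beta)\mapsto(a_2,b_2)$ is a closed-form diffeomorphism of $(0,\infty)^2$. So, by Theorem~\ref{thm:phr}, the section of the error set has positive area, and Fubini's theorem applies. Taking reciprocals reverses the order, which gives the statement for the Dagum family.
\end{proof}

\section{Conditions with finitely many scale comparisons}
\label{sec:rate}
Since no closed-form condition is exact, we now ask how fast the error can decrease as inequalities are added. We keep the structure of the conditions in Theorem~5.3 of \citet{arab2025}, but no longer require the functions involved to be elementary.

\begin{definition}
A \emph{scale comparison} is the sign of $\beta_1a_1(\alpha_1,\theta_1)-\beta a(\alpha,\theta)$, where $a$ and $a_1$ are positive Borel functions. A \emph{rule of size $k$} is a Borel condition on the six parameters whose truth is determined by the shapes and by $k$ fixed scale comparisons.
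\end{definition}

Any logical combination of the comparisons is allowed, and conditions on the shapes alone are not counted. For example, the assumption ``(ST1) or (ST2)'' of \citet{arab2025} is a rule of size four.

\begin{theorem}
\label{thm:rate}
Let $\cB\subset(0,\infty)^6$ be a compact box with a touching vector in its interior. There are constants $c,C>0$, depending only on $\cB$, such that for every $k\geq1$:
\begin{enumerate}
\item every rule of size $k$ errs on a subset of $\cB$ of Lebesgue measure at least $ck^{-2}$;
\item some closed-form rule of size $k$ is sufficient for (\ref{eq:order}), and its error set in $\cB$ has measure at most $Ck^{-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} On $\cR$ we have $\tau=\max_tH$, where $H=\log Q_{\alpha,1,\theta}(e^t)-\log Q_{\alpha_1,1,\theta_1}(e^t)$. Denoting partial derivatives by subscripts, $H_{\alpha\alpha_1}=0$ and
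$$
H_t=\eta_\theta\left(\log(1+e^t/\alpha)\right)-\eta_{\theta_1}\left(\log(1+e^t/\alpha_1)\right).
$$
Implicit differentiation at the nondegenerate maximum, together with (\ref{eq:eta}), gives
$$
\tau_{\alpha\alpha_1}=-\frac{H_{t\alpha}H_{t\alpha_1}}{H_{tt}}\neq0.
$$
Around the touching vector, choose a compact box of shapes $W\subset\cR$, an interval $I$ and $\varepsilon_0>0$ so small that $\cB$ contains all vectors with shapes in $W$, $\beta\in I$ and $|\log(\beta_1/\beta)-\tau|\leq\varepsilon_0$. Let $\chi$ be smooth and supported in $W$, with $0\leq\chi\leq1$ and $\int\chi>0$.

A scale comparison changes value only at $\log(\beta_1/\beta)=\log a-\log a_1$. Let $g=\tau-\log a+\log a_1$ be the difference between the true threshold and this one. Apply Theorem~\ref{thm:horm} in the variables $(\alpha,\alpha_1)$, and then integrate over $(\theta,\theta_1)$. This gives $|\int\chi e^{i\nu g}|\leq C_1|\nu|^{-1/2}$, where $C_1$ does not depend on $a$ or $a_1$.

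We pass to a sublevel set bound in the standard way (see \citealp{ccw1999}). The function $\Psi(y)=\int_{-1}^1(1-|\nu|)e^{i\nu y}\,d\nu$ is nonnegative, and is at least $\frac12$ on $[-1,1]$. Hence
$$
\int_{\{|g|\leq\varepsilon\}}\chi\leq2\int\chi\,\Psi(g/\varepsilon)\leq2C_1\int_{-1}^1|\nu/\varepsilon|^{-1/2}\,d\nu=8C_1\sqrt\varepsilon.
$$
Take $\varepsilon=c_1k^{-2}$, with $c_1\leq\varepsilon_0$ so small that $8C_1\sqrt{c_1}\leq\frac12\int\chi$. Then the shapes in $W$ for which $|g|>\varepsilon$ for all $k$ comparisons have measure at least $\frac12\int\chi$. For each of these shapes, the rule is constant on the strip $\beta\in I$, $|\log(\beta_1/\beta)-\tau|\leq\varepsilon$. The order holds on one half of the strip and fails on the other, and each half has area at least a constant times $\varepsilon$. Integrating over the shapes gives the lower bound.

\emph{Part 2.} For $t\in(0,1)$, put $y=e^{1-1/t}$, $x=1/y-1$ and $V(t)=t\log(Q_1(x)/Q(x))$. Explicitly,
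$$
V(t)=t\log\frac{\beta_1}\beta+(\theta_1-\theta)(1-t)
+t\log\frac{(1+(\alpha_1-1)y)^{\theta_1}-(\alpha_1y)^{\theta_1}}{(1+(\alpha-1)y)^\theta-(\alpha y)^\theta}.
$$
This extends to a smooth function of $t\in[0,1]$ and of the positive parameters. At $t=0$ this holds because positive powers of $y$ vanish there with all their derivatives. At $t=1$ it holds because $Q(x)/x$ and $Q_1(x)/x$ are analytic and positive at $x=0$. The vector is ordered if and only if $m=\min_{[0,1]}V\geq0$.

Note that $V''$ does not depend on the scales. Let $A>0$ bound $|V''|$ on $\cB\times[0,1]$. Our rule requires that the shapes lie in the projection of $\cB$, and that
$$
V(j/k)\geq\frac A{8k^2},\qquad j=0,1,\ldots,k.
$$
The inequality with $j=0$ involves only the shapes. Each of the others is decided by one scale comparison, so this is a closed-form rule of size $k$. Linear interpolation of $V$ at the points $j/k$ has error at most $A/(8k^2)$. So the rule implies $m\geq0$, and within $\cB$ it can err only where $0\leq m<A/(8k^2)$.

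To bound the measure of this set, use $\log\beta_1$ as a coordinate in place of $\beta_1$. The box remains a box, and measures change by bounded factors. Since $\partial V/\partial\theta_1=1$ at $t=0$, there is $N>0$ such that $\partial V/\partial\theta_1\geq1-Nt$ on $\cB\times[0,1]$. Also, $\partial V/\partial\log\beta_1=t$. Thus, when $(\log\beta_1,\theta_1)$ moves in the direction $(N,1)$, every $V(t)$ increases at rate at least one, and so does $m$. Each line in this direction therefore meets the error set within a segment of length $O(k^{-2})$. Fubini's theorem completes the proof.
\end{proof}

\end{document}
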